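\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,cite,indentfirst,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Sharp Error Constants for Oversampled DEIM\\ and the Induced Tensor Interpolatory Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many additional indices are needed to repair the discrete empirical interpolation method (DEIM). For a basis with $N$ rows and $k$ columns, the error constant of DEIM can be of order $\sqrt N\,2^k$. We prove that after the best possible choice of $p<k$ further indices, the worst-case constant is $\sqrt N\,\Theta(q)^{(k-q)/(2q)}$ with $q=p+1$, up to a logarithmic factor, and we give a deterministic algorithm that attains it. Thus a polynomial bound takes $\Theta(k)$ additional indices, the maximal volume bound $\sqrt{Nk}$ takes $(\frac12+o(1))k$, and a bound free of $k$ takes $(1+o(1))k$. The L-DEIM rule, in contrast, keeps the factor $2^k$ for every $p$. When the first $k$ indices come from pivoted QR, the law is $\exp((1+o(1))\sqrt{k\log(N/k)/q})$ for $N\ge k^{\nu}$, $\nu>1$, and $q=o(k/\log N)$. The results carry over to CUR-type decompositions of matrices and tensors.
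\end{abstract}

\section{Introduction}

CUR-type decompositions approximate a matrix or a tensor by means of its own columns or fibers. A standard way to select them is to compute an orthonormal basis $V\in\R^{N\times k}$ of leading singular vectors and to apply the discrete empirical interpolation method (DEIM) \cite{BMNP,CS} to it. This was proposed for matrices in \cite{SE}, and for the higher order interpolatory decomposition (HOID) of tensors in \cite{Saibaba}. As in model reduction, the quality of an index set $\Omega$ is measured by the error constant
\begin{equation}\label{eta}
\eta(\Omega)=\|V(\Omega,:)^{\dagger}\|.
\end{equation}
A set of $k$ rows of maximal volume has $\eta\le\sqrt{1+k(N-k)}$ \cite{GTZ}. For DEIM one only has $\eta\le\sqrt{Nk/3}\,2^k$, and the exponential growth does occur \cite{SE}.

A common remedy is to keep the $k$ indices and add $p$ more. The L-DEIM of Gidisu and Hochstenbach \cite{GH} takes them from leverage scores. Cao, Wei and Xie \cite{CWX} built their tensor algorithms on this rule and recommend $p=k$, but their error bounds contain the same factor $2^k$ for every $p$. Other rules appear in \cite{ZW,PDG,HRR,PN}, and some of them start from Q-DEIM \cite{DG}, the variant based on pivoted QR. For $p\ge k$ one can disregard the first $k$ indices and use general results on subset selection \cite{BSS,KO}. Xie and Xu \cite{XX} treat selection with a fixed block, but their bound contains the norm of the interpolation matrix of that block, which is the exponentially large quantity here. To our knowledge, it has not been determined how far $p<k$ additional indices can reduce the worst case, even if they are chosen optimally.

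In this paper we answer this question. Put $q=p+1$, and let $\eta_{\rm D}(N,k,p)$ be the worst-case constant of DEIM followed by the best $p$ additional indices. For $p<k$ and $N\ge2k$ we prove
\begin{equation}\label{main}
\frac{c\,\sqrt N}{\log^{3/2}(2q)}\Big(\frac q2\Big)^{\frac{k-q}{2q}}
\le \eta_{\rm D}(N,k,p)\le
36\sqrt{\frac{Nk}{q}}\;\Gamma_q^{\frac{k-q}{2q}},
\qquad \Gamma_q=(q+1)\Big(1+\frac1q\Big)^q,
\end{equation}
where $c>0$ is absolute. The base $\Gamma_q\sim eq$ is asymptotically exact when first $k$ and then $q$ tend to infinity.

A direct sum of $q$ bad examples gives only $2^{k/q}$, which would suggest that $k/\log k$ additional indices suffice for a polynomial bound. By \eqref{main}, a fixed fraction of $k$ is needed. For $p\sim\kappa k$ with $0<\kappa<1$, the constant is $\sqrt N\,k^{(1-\kappa)/(2\kappa)+o(1)}$. The empirical choice $p=k$ of \cite{GH,CWX} is therefore the threshold at which growth in $k$ can be removed. The L-DEIM rule does not remove it, and we give a rule that does. For Q-DEIM we find a different law, under which $\Theta(k/\log k)$ additional indices are necessary and sufficient for a polynomial bound when $N$ is a fixed power of $k$ larger than the first.

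The paper proceeds as follows. Section 2 fixes the notation and recalls the selection procedures. Section 3 determines the worst case of L-DEIM. Section 4 presents two completion algorithms and proves \eqref{main} and the exactness of its base. Section 5 treats Q-DEIM. Section 6 transfers the results to matrix and tensor decompositions, and Section 7 concludes.

\section{Preliminaries}

\subsection{Background on matrices and tensors}

All matrices are real and all logarithms are natural. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The submatrix $V(\Omega,:)$ is denoted by $V_\Omega$, and the $i$th row of $V$ by $v_i^\T$. The Hartley matrix $H_m$ has entries $m^{-1/2}(\cos\frac{2\pi ij}{m}+\sin\frac{2\pi ij}{m})$. It is orthogonal, and its entries are at most $\sqrt{2/m}$ in absolute value.

For a tensor $\mathcal X\in\R^{I_1\times\cdots\times I_d}$, the mode-$n$ unfolding $X_{(n)}$ has $N_n=\prod_{i\ne n}I_i$ columns. The product $\mathcal X\times_nU$ is the tensor with mode-$n$ unfolding $UX_{(n)}$. For orthogonal projectors $P_n$ we have \cite[Lemma 2.1]{Saibaba}
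\begin{equation}\label{modes}
\|\mathcal X-\mathcal X\times_1P_1\cdots\times_dP_d\|_F^2\le\sum_{n=1}^d\|(I-P_n)X_{(n)}\|_F^2 .
\end{equation}

\subsection{Subset selection procedure}

Throughout, $V\in\R^{N\times k}$ has orthonormal columns, $N\ge\max(2k,k+p)$, and $q=p+1$. The three procedures that we study are the following.

DEIM returns the set $S$ of pivot rows of Gaussian elimination with partial pivoting on $V$. With these rows placed first, $V=LU$, where $U$ is upper triangular and $L$ is unit lower trapezoidal with $|L_{ij}|\le1$.

L-DEIM adds to $S$ the $p$ other indices at which the matrix of DEIM residuals, $L\diag(U_{11},\dots,U_{kk})$, has the largest row norms.

Q-DEIM returns the pivots of the QR factorization of $V^\T$ with column pivoting.

Ties are resolved in favor of the smallest index. Then every unit lower trapezoidal $L$ with $|L_{ij}|\le1$ occurs in DEIM: if $V$ is the orthonormal factor in the QR factorization of $L$, then $S=\{1,\dots,k\}$ and
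\begin{equation}\label{ratio}
\eta(\Omega)=\max_{y\ne0}\frac{\|Ly\|}{\|L_\Omega y\|}.
\end{equation}
The convention on ties does not affect our results, since multiplying the subdiagonal entries of $L$ by $1-\varepsilon$ removes all ties. Our main object is
\[
\eta_{\rm D}(N,k,p)=\sup_V\ \min_{|T|=p}\ \eta(S\cup T),
\]
where $S$ is the DEIM set of $V$. We define $\eta_{\rm Q}(N,k,p)$ in the same way with the Q-DEIM set. A lower bound for these numbers applies to every rule for choosing $T$.

\section{Worst case of the L-DEIM}

We first show that the factor $2^k$ in the bounds of \cite{CWX} cannot be improved by a better analysis.

\begin{theorem}\label{thm:ldeim}
Let $k\ge2$, and let $\Omega$ be the set of $k+p$ indices selected by L-DEIM. Then
\[
1+\tfrac14(N-k-p)4^k\le\sup_V\eta(\Omega)^2\le1+\tfrac13(N-k-p)4^k .
\]
\end{theorem}

\begin{proof}
Let $Z=VV_S^{-1}=LL_S^{-1}$. A row $z$ of $Z$ satisfies $|z_j|\le1+\sum_{i>j}|z_i|$, so $|z_j|\le2^{k-j}$ and $\|z\|^2\le4^k/3$. The upper bound follows from
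\[
\|Vy\|^2=\|V_\Omega y\|^2+\|Z_{\Omega^c}V_Sy\|^2\le(1+\|Z_{\Omega^c}\|_F^2)\|V_\Omega y\|^2 .
\]
For the lower bound, let $L_S$ have all subdiagonal entries equal to $-1$, as in \cite{SE}. Fix $0<b<a<1$. Append $p$ rows $a(-1,\dots,-1,1)$ and $N-k-p$ rows $b(1,\dots,1)$. L-DEIM selects the rows of the first kind, whatever the numbers $U_{jj}$ are. For $y=(1,1,2,4,\dots,2^{k-2})^\T$ we get $L_\Omega y=e_1$, while the other entries of $Ly$ equal $b2^{k-1}$. Apply \eqref{ratio} and let $b\to1$.
\end{proof}

\section{Oversampling for DEIM}

\subsection{Two completion algorithms}

In this subsection $S$ is any set of $k$ indices with $V_S$ invertible, and $Z=VV_S^{-1}$. For $q\le k$, define the largest gain in squared volume that $q$ further rows can produce,
\begin{equation}\label{gain}
G_q=\max_{T\subseteq S^c,\ |T|=q}\frac{\det(V_{S\cup T}^\T V_{S\cup T})}{\det(V_S^\T V_S)}
=\max_{T\subseteq S^c,\ |T|=q}\det(I+Z_TZ_T^\T).
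\end{equation}
We shall see that $G_{p+1}$ controls what can be achieved with $p$ rows.

Algorithm \ref{alg:greedy} is the classical greedy rule of D-optimal design \cite{Wynn}. With rank-one updates it costs $\mathcal O(Nk(k+p))$ operations, the same order as L-DEIM when $p\le k$. Algorithm \ref{alg:barrier} costs $\mathcal O(Nk^2)$ per index. It uses the lower barrier of Batson, Spielman and Srivastava \cite{BSS}; see \cite{KO} for its use in unweighted selection.

\begin{algorithm}[htb]
\caption{Greedy completion}\label{alg:greedy}
\begin{algorithmic}[1]
\Require $V\in\R^{N\times k}$, the set $S$ and the number $p$.
\State $\Omega=S$.
\For{$t=1,\dots,p$}
\State Add to $\Omega$ an index $i\notin\Omega$ that maximizes $v_i^\T(V_\Omega^\T V_\Omega)^{-1}v_i$.
\EndFor
\State {\bf return} $\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htb]
\caption{Barrier completion}\label{alg:barrier}
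\begin{algorithmic}[1]
\Require $V\in\R^{N\times k}$, the set $S$ and the number $p$.
\State Set $\beta_j=3N+k\sigma_j(V_S^{-1})^2$ for $j\le k$, and $\beta_{k+1}=3N$.
\State Choose $j\le\min(q,k+1)$ that minimizes $\beta_j/(q-j+1)^2$.
\State Set $u=(q-j+1)/(2\beta_j)$, $\Phi=(j-1)/u+\beta_j-N$, $\delta=1/(\Phi+N)$ and $\Omega=S$.
\For{$t=1,\dots,p$}
\State Form $A=V_\Omega^\T V_\Omega$ and find $\tau<\lambda_{\min}(A)$ with $\tr(A-\tau I)^{-1}=\Phi$.
\State Compute $M=(A-(\tau+\delta)I)^{-1}$ and $\Delta=\tr M-\Phi$.
\State Add to $\Omega$ an index $i\notin\Omega$ that maximizes $v_i^\T M^2v_i/\Delta-v_i^\T Mv_i$.
\EndFor
\State {\bf return} $\Omega$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:barrier}
The output of Algorithm \ref{alg:barrier} satisfies
\[
\eta(\Omega)^2\le\max\Big\{\frac{2N}{k},\ \min_{j\le\min(q,k+1)}\frac{4q\beta_j}{(q-j+1)^2}\Big\}.
\]
\end{lemma}

\begin{proof}
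The number $\lambda_{\min}(A)=\eta(\Omega)^{-2}$ never decreases, so we may assume that it stays below $k/(2N)$. We claim that each step then raises $\tau$ by at least $\delta$.

Let $\lambda_i$ be the eigenvalues of $A$, and put $y_i=(\lambda_i-\tau)^{-1}$ and $z_i=(\lambda_i-\tau-\delta)^{-1}$. The $z_i$ are positive because $\delta<1/\Phi\le\lambda_{\min}(A)-\tau$. We have $z_i-y_i=\delta y_iz_i$, so $\Delta=\delta\sum y_iz_i$. The Cauchy--Schwarz inequality gives $\Delta^2\le\delta^2\Phi\sum y_iz_i^2\le\delta\sum y_iz_i^2$. Hence
\begin{equation}\label{bss}
\frac{\sum z_i^2}{\Delta}-\sum z_i
=\frac1\delta+\frac{\delta\sum y_iz_i^2}{\Delta}-\Phi-\Delta\ge\frac1\delta-\Phi=N .
\end{equation}
Since $\sum z_i\ge\Phi\ge2N$ and $\tau+\delta<k/(2N)$,
\[
\omega:=\frac{\sum(1-\lambda_i)z_i}{\sum z_i}=1-(\tau+\delta)-\frac{k}{\sum z_i}\ge1-\frac kN .
\]
The sequences $1-\lambda_i$ and $z_i$ are similarly ordered. Chebyshev's sum inequality with weights $z_i$ therefore gives $\sum(1-\lambda_i)z_i^2\ge\omega\sum z_i^2$. As $\sum_{i\notin\Omega}v_iv_i^\T=I-A$, the scores in line 7 add up to
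\[
\frac{\sum(1-\lambda_i)z_i^2}{\Delta}-\sum(1-\lambda_i)z_i\ge\omega N\ge N-k
\]
by \eqref{bss}. There are at most $N-k$ candidates, so the selected row $v$ has score at least $1$. By the Sherman--Morrison formula,
\[
\tr(A+vv^\T-(\tau+\delta)I)^{-1}=\tr M-\frac{v^\T M^2v}{1+v^\T Mv}\le\tr M-\Delta=\Phi ,
\]
which proves the claim.

At the start, $\tr(A+uI)^{-1}\le(j-1)/u+\beta_j-3N\le\Phi$, so $\tau\ge-u$. At the end, $\lambda_{\min}(A)\ge\tau+\delta\ge-u+q\delta$. With $m=q-j+1$ we have $\delta=u/(q-m/2)$, and thus
\[
\lambda_{\min}(A)\ge\frac{um/2}{q-m/2}\ge\frac{m^2}{4q\beta_j}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:complete}
Let $p<k$. The outputs of Algorithms \ref{alg:greedy} and \ref{alg:barrier} satisfy, respectively,
\[
\eta(\Omega)\le\sqrt N\,G_q^{1/(2q)}\qquad\text{and}\qquad
\eta(\Omega)\le\frac{18\sqrt{Nk}}{q}\,G_q^{1/(2q)} .
\]
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg:greedy} for $q$ steps, and let $A_t$ be the matrix $V_\Omega^\T V_\Omega$ after $t$ steps. The scores $v_i^\T A_t^{-1}v_i$ of the unselected rows add up to $\tr A_t^{-1}-k$. Hence, for $0\le t\le p$,
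\[
\frac{\det A_{t+1}}{\det A_t}\ge1+\frac{\tr A_t^{-1}-k}{N}\ge\frac{\tr A_t^{-1}}N\ge\frac{\|A_p^{-1}\|}{N}.
\]
The product of these $q$ ratios is at most $G_q$. This gives the first bound.

For the second, let $x_j=\sigma_j(Z_{S^c})^2$. Since $V_S^{-\T}V_S^{-1}=Z^\T Z=I+Z_{S^c}^\T Z_{S^c}$, we have $\beta_j=3N+k(1+x_j)\le4N(1+kx_j/N)$. The $i$th elementary symmetric function of $x_1,\dots,x_k$ is the sum of $\det(Z_TZ_T^\T)$ over $T\subseteq S^c$ with $|T|=i$. For $i\le q$ it is at most $G_qN^i/i!$. Therefore
\[
\prod_{j=1}^q\Big(1+\frac{kx_j}{N}\Big)\le G_q\sum_{i=0}^q\frac{k^i}{i!}\le G_q\Big(\frac{ek}{q}\Big)^q .
\]
The minimum in Lemma \ref{lem:barrier} is at least $12N/q>2N/k$, and it is at most the geometric mean of its $q$ terms. With $q!\ge(q/e)^q$ we obtain
\[
\eta(\Omega)^2\le\frac{4e^2}{q}\cdot4N\cdot\frac{ek}{q}\,G_q^{1/q}.
\]
It remains to note that $16e^3<18^2$.
\end{proof}

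\subsection{The volume gain after pivoting}

We estimate $G_q$ by damping the entries that are far from the diagonal. The lemma is stated in a form that also covers Q-DEIM. In the Toeplitz case it corresponds to Jensen's bound for the zeros of a power series with coefficients in $[-1,1]$, where the number $\Gamma_q$ already appears \cite{BBBP}.

\begin{lemma}\label{lem:volume}
Let $L\in\R^{(k+q)\times k}$ be unit lower trapezoidal and $\gamma_1,\dots,\gamma_k\ge0$. Suppose that
\begin{equation}\label{dom}
\sum_{i<j,\ i\le k}L_{ji}^2w_i\le\sum_{i<j,\ i\le k}\gamma_iw_i
\end{equation}
for every row $j$ and every positive nondecreasing sequence $(w_i)$. Then, for all $0<x_1\le\dots\le x_{k+q-1}$,
\[
\det(L^\T L)\le\Big(1+\frac1k\sum_{i=1}^k\frac{\gamma_i}{x_i}\Big)^k\ \prod_{j=1}^k\prod_{i=j}^{j+q-1}(1+x_i).
\]
\end{lemma}

\begin{proof}
Put $w_j=\prod_{i<j}(1+x_i)$ and $\widetilde L_{ji}=L_{ji}\sqrt{w_i/w_j}$. By the Cauchy--Binet formula,
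\[
\det(\widetilde L^\T\widetilde L)=\sum_{|J|=k}\det(L_J)^2\,\frac{w_1\cdots w_k}{\prod_{j\in J}w_j}
\ge\det(L^\T L)\prod_{j=1}^k\frac{w_j}{w_{j+q}} .
\]
The left side is at most $(\|\widetilde L\|_F^2/k)^k$. Finally, \eqref{dom} and $w_i/w_j\le(1+x_i)^{i-j}$ for $j>i$ give
\[
\|\widetilde L\|_F^2\le k+\sum_{i=1}^k\gamma_i\sum_{j>i}\frac{w_i}{w_j}\le k+\sum_{i=1}^k\frac{\gamma_i}{x_i}.\qedhere
\]
\end{proof}

For the DEIM set, the ratio in \eqref{gain} equals $\det(L_{S\cup T}^\T L_{S\cup T})$, and \eqref{dom} holds with $\gamma_i=1$. The choice $x_i=1/q$ yields
\begin{equation}\label{gaindeim}
G_q\le\Gamma_q^{\,k}.
\end{equation}

\subsection{Bases that resist every completion}

Let $\mathcal L_k$ be the set of unit lower triangular $k\times k$ matrices with entries in $[-1,1]$. To defeat $p$ additional rows we need a member of $\mathcal L_k$ with $p+1$ small singular values.

\begin{lemma}\label{lem:reduce}
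If $p<k$ and $F\in\mathcal L_k$, then $\eta_{\rm D}(N,k,p)\ge\frac12\sqrt N\,\sigma_q(F^{-1})$.
\end{lemma}

\begin{proof}
Let $L$ consist of $F$ placed above the first $k$ columns of $\sqrt{(N-k)/2}\,H_{N-k}$. Then $|L_{ij}|\le1$ and $\|Ly\|\ge\frac12\sqrt N\|y\|$ for all $y$. There is a $q$-dimensional subspace on which $\|Fy\|\le\|y\|/\sigma_q(F^{-1})$. For any $T$ with $|T|=p$, it contains some $y\neq0$ with $L_Ty=0$. Apply \eqref{ratio}.
\end{proof}

The next lemma converts a bound on the norm into a bound on the entries.

\begin{lemma}\label{lem:flat}
Let $a_b=(b/(4\log(3b^2)))^{1/2}$. If $M$ has $b$ columns and $\|M\|\le a_b$, there is an orthogonal $O$ such that all entries of $MO$ lie in $[-1,1]$.
\end{lemma}

\begin{proof}
Take $O=DH_b$, where $D$ is diagonal with independent random signs. Let $t_i=\|M(i,:)\|^2/a_b^2$, so that $t_i\le1$ and $\sum t_i\le b$. Zero rows may be ignored. By Hoeffding's inequality, a given entry in row $i$ leaves $[-1,1]$ with probability at most
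\[
2\exp\Big(-\frac{b}{4a_b^2t_i}\Big)=2(3b^2)^{-1/t_i}\le\frac{2t_i}{3b^2}.
\]
These probabilities add up to at most $2/3$.
\end{proof}

We also use a case of Horn's theorem \cite{Horn}, known as the geometric mean decomposition \cite{JHL}: any positive numbers with product $1$ are the singular values of a real unit lower triangular matrix.

\begin{lemma}\label{lem:bad}
There is an absolute $c>0$ such that, for all $1\le q\le k$, some $F\in\mathcal L_k$ satisfies
\[
\sigma_q(F^{-1})\ge\frac{c}{\log^{3/2}(2q)}\Big(\frac q2\Big)^{\frac{k-q}{2q}} .
\]
\end{lemma}

\begin{proof}
Write $k=k_0+mq$ with $q\le k_0<2q$. We first construct $F_0\in\mathcal L_{k_0}$ with
\begin{equation}\label{F0}
\sigma_q(F_0^{-1})\ge\frac{c_0}{\log(2q)}\Big(\frac q2\Big)^{\frac{k_0-q}{2q}} .
\end{equation}
For bounded $q$ the identity will do, so let $q$ be large. Put $b=\lfloor q/\log q\rfloor$, $K=\lfloor k_0/b\rfloor$, $Q=\lceil q/b\rceil$ and $a=a_b$. Then $1\le c_1\sqrt q/\log q\le a\le\sqrt q$ for an absolute $c_1>0$.

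Suppose that $K>Q$. Horn's theorem gives a unit lower triangular matrix $E$ of order $K$ with $K-Q$ singular values equal to $a$ and $Q$ singular values equal to $a^{1-K/Q}$. The matrix $E\otimes I_b$ has norm $a$ and identity blocks on its diagonal. For $j=K-1,\dots,1$ in turn, apply Lemma \ref{lem:flat} to the part of block column $j$ below the diagonal, and conjugate by the resulting orthogonal matrix acting on block $j$. This preserves the singular values, the diagonal blocks and the block columns already treated. After padding with an identity block, we obtain $F_0\in\mathcal L_{k_0}$ with $\sigma_q(F_0^{-1})\ge a^{K/Q-1}$, since $Qb\ge q$. If $K\le Q$, the identity satisfies the same inequality. Now
\[
\frac KQ\ge\frac{k_0-b}{q+b}\ge\frac{k_0}q-\frac3{\log q},\qquad a^{-3/\log q}\ge e^{-3/2},\qquad 0\le\frac{k_0-q}{q}<1,
\]
and \eqref{F0} follows.

If $m=0$ we are done. Otherwise let $U$ hold the $q$ leading left singular vectors of $F_0^{-1}$. By Lemma \ref{lem:flat}, there is an orthogonal $O$ such that $C_1=a_qO^\T U^\T$ has entries in $[-1,1]$. Put $C_2=\dots=C_m=\sqrt{q/2}\,H_q$. Let $F\in\mathcal L_k$ be block bidiagonal, with diagonal blocks $F_0,I_q,\dots,I_q$ and subdiagonal blocks $C_1,\dots,C_m$. The bottom left block of $F^{-1}$ is $\pm C_m\cdots C_1F_0^{-1}$. Hence
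\[
\sigma_q(F^{-1})\ge(q/2)^{(m-1)/2}\,a_q\,\sigma_q(F_0^{-1}),
\]
which together with \eqref{F0} proves the lemma.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For $0\le p<k$ and $N\ge2k$, both inequalities in \eqref{main} hold. The upper bound is achieved by DEIM followed by Algorithm \ref{alg:barrier}. DEIM followed by Algorithm \ref{alg:greedy} achieves $\eta(\Omega)\le2\sqrt{Nq}\,\Gamma_q^{(k-q)/(2q)}$.
\end{theorem}

\begin{proof}
The lower bound follows from Lemmas \ref{lem:reduce} and \ref{lem:bad}. For the upper bounds, insert \eqref{gaindeim} into Theorem \ref{thm:complete} and use $\Gamma_q=q(1+1/q)^{q+1}\le4q$.
\end{proof}

\begin{corollary}\label{cor:phase}
Let $k\to\infty$ and $p/k\to\kappa<\infty$. Uniformly in $N\ge\max(2k,k+p)$,
\[
\frac{\log(\eta_{\rm D}(N,k,p)/\sqrt N)}{\log k}\longrightarrow
\begin{cases}
\infty,&\kappa=0,\\[2pt]
\dfrac{1-\kappa}{2\kappa},&0<\kappa<1,\\[6pt]
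-\dfrac12,&\kappa>1.
\end{cases}
\]
Moreover, $\eta_{\rm D}(N,k,p)\le36\sqrt N$ whenever $p\ge k-1$.
\end{corollary}

\begin{proof}
The number $\eta_{\rm D}$ is nonincreasing in $p$, so for $\kappa=0$ we may assume $q\ge3$. The first two cases and the last assertion then follow from \eqref{main}. For $\kappa>1$, Lemma \ref{lem:barrier} with $j=k+1$ gives $\eta_{\rm D}^2=\mathcal O(N/k)$. Conversely, if $V$ consists of $k$ columns of $H_N$, then $\|V_\Omega\|_F^2\le2k|\Omega|/N$, and so
\begin{equation}\label{trivial}
\eta(\Omega)^2\ge\frac{N}{2(k+p)}\qquad\text{whenever }|\Omega|=k+p.\qedhere
\end{equation}
\end{proof}

In particular, the least $p$ that guarantees the maximal volume bound is $(\frac12+o(1))k$. A set obtained from $S$ by $p$ exchanges is contained in some $S\cup T$ with $|T|=p$. Hence any exchange method that starts from partial pivoting, such as the usual implementation of \cite{maxvol}, needs at least $(\frac12-o(1))k$ exchanges in the worst case to reach $\eta=\mathcal O(\sqrt{Nk})$.

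\subsection{The exact base}

The bases in \eqref{main} differ by a factor of about $2e$. We now show that the upper one is correct. In Lemma \ref{lem:bad}, each block is coupled only to the next one. The gain comes from coupling blocks at many distances at once.

\begin{theorem}\label{thm:rate}
For each $p\ge0$, the limit
\[
\rho_p=\lim_{k\to\infty}\big(\eta_{\rm D}(N,k,p)/\sqrt N\big)^{1/k}
\]
exists, uniformly in $N\ge2k$, and $\rho_p^{2q}\le\Gamma_q$. Equality holds for $p=0$, and $\rho_p^{2q}=(e+o(1))q$ as $p\to\infty$.
\end{theorem}

\begin{proof}
Put
\[
\Pi_K=\max_{F\in\mathcal L_K}\prod_{i=1}^q\sigma_i(F^{-1}),\qquad\rho=\sup_{K\ge q}\Pi_K^{1/(qK)} .
\]

\emph{Step 1: the limit equals $\rho$.} For $|T|=q$, the matrix $L_{S\cup T}L_S^{-1}$ has all singular values at least $1$, and at most $q$ of them exceed $1$. Since $\|L_{S\cup T}\|^2\le2k^2$, we get $G_q\le(2k^2)^q\Pi_k^2$. Theorem \ref{thm:complete} then gives $\eta_{\rm D}\le\sqrt{2N}\,k\rho^k$.

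Conversely, let $F$ attain $\Pi_K$, and let $F^{-1}=U\Sigma W^\T$ be a singular value decomposition. Let $P$ permute the first $q$ coordinates cyclically. The matrix $C=WPU^\T$ is orthogonal, so its entries lie in $[-1,1]$. Form the block bidiagonal matrix with $mq$ diagonal blocks $F$ and subdiagonal blocks $C$. The bottom left block of its inverse is $\pm U\Sigma(P\Sigma)^{mq-1}W^\T$, which has $q$ singular values equal to $\Pi_K^m$. Take $m=\lfloor k/(qK)\rfloor$ and pad with an identity block. Lemma \ref{lem:reduce} shows that the lower limit is at least $\Pi_K^{1/(qK)}$. Hence $\rho_p=\rho$.

The bound $\rho_p^{2q}\le\Gamma_q$ follows from \eqref{main}, and $\rho_0=2$ follows from Theorem \ref{thm:ldeim}. As $\Gamma_q\sim eq$, only a lower bound for large $q$ remains.

\emph{Step 2: sign matrices that act on orthogonal subspaces.} Fix positive integers $m_1,\dots,m_D$ whose sum $M$ is a power of $2$. Put $\pi_\ell=m_\ell/M$ and $\mu=\sum_\ell\ell\pi_\ell$. Let $h_1,\dots,h_M$ be the columns of a Hadamard matrix of order $M$, and partition $\{1,\dots,M\}$ into sets $R_\ell$ of sizes $m_\ell$. Put $B=\lfloor q/(M\mu)\rfloor$ and $b=BM$.

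Hadamard matrices of order $s+1$ exist for all primes $s\equiv3\pmod4$ \cite{Paley}. By the prime number theorem for arithmetic progressions with its classical error term, for large $q$ there is thus a Hadamard matrix $H^{(\ell)}$ whose order $w_\ell$ satisfies
\[
(1-\log^{-2}q)\,B/m_\ell\le w_\ell\le B/m_\ell .
\]
Identify $\{1,\dots,w_\ell\}\times R_\ell$ with a subset of $\{1,\dots,B\}$. Let $A_\ell$ be the $B\times B$ array of $M\times M$ blocks whose block in position $((x,\alpha),(y,\beta))$ is $H^{(\ell)}_{xy}h_\beta h_\alpha^\T$, all other blocks being zero. Rank-one blocks of this type are a familiar tool in the construction of Hadamard matrices \cite{Kharaghani}.

The entries of $A_\ell$ lie in $\{0,\pm1\}$. For $\alpha,\beta\in R_\ell$ we have
\[
A_\ell\,(e_{(y,\beta)}\otimes h_\alpha)=M\sum_xH^{(\ell)}_{xy}\,e_{(x,\alpha)}\otimes h_\beta .
\]
Let $E_\ell\subseteq\R^b$ be the span of these vectors $e_{(y,\beta)}\otimes h_\alpha$. The spaces $E_\ell$ are mutually orthogonal. The matrix $A_\ell$ vanishes on $E_\ell^\perp$, and it acts on $E_\ell$ as $g_\ell=M\sqrt{w_\ell}$ times an orthogonal map. With $n_\ell=\dim E_\ell=w_\ell m_\ell^2$ we have, as $q\to\infty$,
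\begin{equation}\label{sizes}
\sum_\ell\ell n_\ell\le q,\qquad\frac{n_\ell}{b}=\pi_\ell\big(1-\mathcal O(\log^{-2}q)\big),\qquad g_\ell^2=(1+o(1))\frac{q}{\mu\pi_\ell}.
\end{equation}

\emph{Step 3: the triangular matrix.} Let $Y$ be the lower shift matrix of order $J$, and set
\[
F=I+\sum_{\ell=1}^DY^\ell\otimes A_\ell\in\mathcal L_{Jb}.
\]
Each space $\R^J\otimes E_\ell$ reduces $F$. On this space, $F$ splits into $\ell$ block bidiagonal matrices, one for each residue of the block index modulo $\ell$, and each has at least $\lfloor J/\ell\rfloor$ diagonal blocks. The bottom left blocks of their inverses show that this space contributes $\ell n_\ell$ singular values of $F^{-1}$ of size at least $g_\ell^{J/\ell-2}$. Every singular value of $F^{-1}$ is at least $1/\|F\|\ge1/(1+b)$. By the first relation in \eqref{sizes},
\[
\Pi_{Jb}\ge(1+b)^{-q}\prod_\ell g_\ell^{(J-2\ell)n_\ell}.
\]
Letting $J\to\infty$ and using \eqref{sizes} again, we find
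\[
\log\rho_p^{2q}\ge\sum_\ell\frac{n_\ell}{b}\log g_\ell^2=\log q-\log\mu-\sum_\ell\pi_\ell\log\pi_\ell+o(1).
\]
For the geometric distribution on $\{1,2,\dots\}$ with mean $\mu$,
\[
-\log\mu-\sum_\ell\pi_\ell\log\pi_\ell=(\mu-1)\log\frac{\mu}{\mu-1},
\]
and this tends to $1$ as $\mu\to\infty$. Truncating that distribution and rounding it to dyadic rationals changes its mean and entropy by arbitrarily little. Hence $\liminf_{q\to\infty}\rho_p^{2q}/q\ge e$.
\end{proof}

\section{Oversampling for Q-DEIM}

The bound of Drma\v c and Gugercin \cite{DG} for Q-DEIM is also of order $\sqrt N\,2^k$. Its behavior without oversampling has been discussed recently in \cite{Simons,Iteris}, and our concern is the dependence on $p$. Orthonormality of $V$ limits the decay of the pivots, which makes the numbers $\gamma_i$ in Lemma \ref{lem:volume} small on average. As a result, direct sums of Kahan-type matrices \cite{Kahan} are asymptotically extremal.

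\begin{theorem}\label{thm:q}
Let $p<k$ and $\Lambda=1+\log N$. Q-DEIM followed by Algorithm \ref{alg:greedy} or Algorithm \ref{alg:barrier} achieves, respectively,
\begin{equation}\label{qupper}
\eta(\Omega)\le\sqrt N\exp\sqrt{\frac{k\Lambda}{q}}
\qquad\text{and}\qquad
\eta(\Omega)\le\frac{18\sqrt{Nk}}{q}\Big(e+\frac{eq\Lambda}{k}\Big)^{\frac{k}{2q}} .
\end{equation}
Fix $\nu>1$, and let $k\to\infty$ with $N\ge k^\nu$ and $q\log N=o(k)$. Then
\begin{equation}\label{qlaw}
\log\eta_{\rm Q}(N,k,p)=(1+o(1))\sqrt{\frac{k\log(N/k)}{q}} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Place the pivot rows first. There is an orthogonal $Q$ such that $B=VQ$ is lower trapezoidal with diagonal $r_1\ge\dots\ge r_k>0$, and the pivoting rule says that $\sum_{i\ge m}B_{ji}^2\le r_m^2$ for all $j$ and $m$. Put $r_{k+1}=0$ and $\gamma_i=1-r_{i+1}^2/r_i^2$. For $m<j$, with $j'=\min(j,k+1)$,
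\[
\sum_{m\le i<j'}B_{ji}^2\le r_m^2-r_{j'}^2=\sum_{m\le i<j'}\gamma_ir_i^2 .
\]
Let $L=B\diag(r_1,\dots,r_k)^{-1}$. Summation by parts against the nondecreasing weights $w_i/r_i^2$ shows that $L_{S\cup T}$ satisfies \eqref{dom}. The ratio in \eqref{gain} is again $\det(L_{S\cup T}^\T L_{S\cup T})$.

The columns of $B$ are orthonormal, so $r_1\le1$ and $Nr_m^2\ge k-m+1$. Since $1-t\le-\log t$,
\begin{equation}\label{gammas}
\sum_{i<m}\gamma_i\le\log\frac{N}{k-m+1}\quad(m\le k),\qquad\sum_{i=1}^k\gamma_i\le\Lambda .
\end{equation}
Lemma \ref{lem:volume} with all $x_i=x$ gives $G_q\le(1+x)^{qk}(1+\Lambda/(kx))^k$. Take $x=\sqrt{\Lambda/(kq)}$ or $x=1/q$ and apply Theorem \ref{thm:complete}. This proves \eqref{qupper}.

Under the hypotheses of \eqref{qlaw}, put $\lambda=\log(N/k)$, so that $\lambda\to\infty$ and $\Lambda=\mathcal O(\lambda)$. Fix $0<\varepsilon<1$ and let $x=\sqrt{\lambda/(kq)}$. Take $x_i=x$ for $i\le(1-\varepsilon)k$ and $x_i=x/\sqrt\varepsilon$ for larger $i$. By Lemma \ref{lem:volume} and \eqref{gammas},
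\begin{align*}
\log G_q&\le q\sum_{i<k+q}x_i+\sum_{i\le k}\frac{\gamma_i}{x_i}
\le qx\Big(k+\frac{\varepsilon k+q}{\sqrt\varepsilon}\Big)+\frac{\lambda+\log(1/\varepsilon)+\sqrt\varepsilon\Lambda}{x}\\
&=\big(2+\mathcal O(\sqrt\varepsilon)+o(1)\big)\sqrt{kq\lambda}.
\end{align*}
As $\log N=o(\sqrt{k\lambda/q})$ and $\varepsilon$ is arbitrary, Theorem \ref{thm:complete} gives the upper bound in \eqref{qlaw}.

\emph{Lower bound.} Fix $0<\varepsilon<1$, and put $m=\lfloor k/q\rfloor$ and $\alpha=(1+1/\varepsilon)^2$. Define $s$, $a$ and $\varphi$ by
\[
s^{-2m}=\frac{N}{3\alpha k},\qquad a=\sqrt{1-s^2},\qquad\varphi=1-\varepsilon a .
\]
Since $\lambda=o(m)$, we have $a=(1+o(1))\sqrt{\lambda/m}\to0$. Let $F$ be unit lower triangular of order $m$ with $F_{ji}=-a\varphi^{j-i}$ for $j>i$, and let $K=F\diag(1,s,\dots,s^{m-1})$. Then $\|K\|^2\le\alpha$.

Write $\alpha I-K^\T K$ as a sum of $m$ positive semidefinite matrices of rank at most one and norm at most $\alpha$, and split each into $\lceil\alpha s^{-2m}\rceil$ equal parts. This gives a matrix $E$ with $K^\T K+E^\T E=\alpha I$ whose rows have norm at most $s^m$. The matrix $V_0=\alpha^{-1/2}[K;E]$ has orthonormal columns and at most $m(2+N/(3k))\le mN/k$ rows.

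Q-DEIM selects the rows of $K$ in their natural order. Indeed, after $i-1$ steps and apart from the common factor $1/\alpha$, row $i$ has squared residual norm $s^{2(i-1)}$. A row $j>i$ of $K$ has less than
\[
\sum_{i\le l<j}a^2s^{2(l-1)}+s^{2(j-1)}=s^{2(i-1)},
\]
and a row of $E$ has at most $s^{2m}$.

The Toeplitz matrix $F$ has symbol $(1-\varphi(1+a)z)/(1-\varphi z)$. Reading off the bottom left entry of its inverse, we get
\[
\|K^{-1}\|\ge\|F^{-1}\|\ge a\varphi\,(\varphi(1+a))^{m-2}=\exp\big((1-\varepsilon+o(1))\sqrt{m\lambda}\big).
\]
Let $V$ be the direct sum of $q$ copies of $V_0$ and $I_{k-qm}$, padded with zero rows to height $N$. Q-DEIM acts on each summand separately, so $\sigma_q(V_S^{-1})\ge\|K^{-1}\|$. As in Lemma \ref{lem:reduce}, $\eta(S\cup T)\ge\sigma_q(V_S^{-1})$ whenever $|T|=p$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

For $N=\lceil k^\nu\rceil$, it follows that $\eta_{\rm Q}$ is polynomially bounded if and only if $q$ is at least of order $k/\log k$. For $p\sim\kappa k$ with any fixed $\kappa>0$, the second bound in \eqref{qupper} gives $\sqrt{N/k}\,(\log N)^{\mathcal O(1)}$. By \eqref{trivial}, no method that selects $k+p$ indices can improve on this by more than the logarithmic factor.

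\section{Oversampling for CUR and HOID}

We now turn to the actual approximation error. The first result shows that our lower bounds apply to the orthogonal projection onto the selected columns, even if the additional columns are chosen with knowledge of the whole matrix.

\begin{theorem}\label{thm:cur}
Let $p<k$. For $X\in\R^{N\times N}$ with $\sigma_1>\dots>\sigma_{k+1}>0$, let $S$ be the DEIM set of its $k$ leading right singular vectors, and let $C=X(:,S\cup T)$. Then
\[
\sup_X\ \min_{|T|=p}\frac{\|X-CC^\dagger X\|}{\sigma_{k+1}(X)}=\eta_{\rm D}(N,k,p).
\]
The same holds for Q-DEIM and $\eta_{\rm Q}$.
\end{theorem}

\begin{proof}
The upper bound is the standard argument of \cite{SE,HRR}. Put $\Omega=S\cup T$ and $\mathbb S=I(:,\Omega)(V_\Omega^\T)^\dagger V^\T$. This is a projector with $V^\T\mathbb S=V^\T$ and $\|I-\mathbb S\|=\|\mathbb S\|=\eta(\Omega)$, and the columns of $X\mathbb S$ lie in the range of $C$. Hence
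\begin{equation}\label{oblique}
\|X-CC^\dagger X\|_\xi\le\|X(I-VV^\T)(I-\mathbb S)\|_\xi\le\eta(\Omega)\,\|X(I-VV^\T)\|_\xi,\qquad\xi=2,F.
\end{equation}
This holds for any $X$ with $N$ columns and any orthonormal $V$.

Conversely, complete a given $V$ to an orthogonal matrix $[V,V_\perp]$, and let
\[
X=\diag(k,k-1,\dots,1,\varepsilon,\dots,\varepsilon)\,[V,V_\perp]^\T,\qquad0<\varepsilon<1 .
\]
Fix $T$, put $\theta=\eta(\Omega)^{-2}$, and let $y$ be a unit vector with $V_\Omega^\T V_\Omega y=\theta y$. As $|\Omega|<N$, the error is at least $\varepsilon$, so we may assume $\theta<1$. Let $z$ be $Vy$ with the entries in $\Omega$ replaced by zero. Then
\[
\|z\|^2=1-\theta,\qquad V^\T z=(1-\theta)y,\qquad\|V_\perp^\T z\|^2=\theta(1-\theta).
\]
The vector $w=X^{-\T}z$ satisfies $w^\T C=0$ and $\|w\|^2\le(1-\theta)(1+\theta/\varepsilon^2)$. Therefore
\[
\|X-CC^\dagger X\|\ge\frac{\|z\|}{\|w\|}\ge\frac{\varepsilon}{\sqrt{\theta+\varepsilon^2}} .
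\]
Divide by $\varepsilon$, take the minimum over $T$, and let $\varepsilon\to0$.
\end{proof}

For tensors, we replace the leverage score step in the algorithms of \cite{CWX} by Algorithm \ref{alg:barrier}. Fibers are retained in the first $t$ modes, so $t=d$ is the HOID and $t<d$ is the hybrid decomposition of \cite{Begovic}. The bases may be exact or computed by a randomized method.

\begin{corollary}\label{cor:hoid}
For $n\le t$, let $W_n\in\R^{N_n\times\widehat r_n}$ have orthonormal columns, where $N_n\ge2\widehat r_n$. Given $r_n\ge\widehat r_n$, put $q_n=\min(r_n-\widehat r_n+1,\widehat r_n)$. Let $C_n$ hold the at most $r_n$ columns of $X_{(n)}$ selected from $W_n$ by DEIM and Algorithm \ref{alg:barrier} with $p=q_n-1$. For $n>t$, let $C_n$ be any matrix with $I_n$ rows and orthonormal columns. With $\mathcal G=\mathcal X\times_1C_1^\dagger\cdots\times_dC_d^\dagger$,
\begin{align*}
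\|\mathcal X-\mathcal G\times_1C_1\cdots\times_dC_d\|_F^2
\le{}&36^2\sum_{n\le t}\frac{N_n\widehat r_n}{q_n}\,\Gamma_{q_n}^{\,\widehat r_n/q_n-1}\,\|X_{(n)}(I-W_nW_n^\T)\|_F^2\\
&+\sum_{n>t}\|(I-C_nC_n^\T)X_{(n)}\|_F^2 .
\end{align*}
\end{corollary}

\begin{proof}
Apply \eqref{modes} with $P_n=C_nC_n^\dagger$. For $n\le t$, use \eqref{oblique} and Theorem \ref{thm:main}.
\end{proof}

At the recommended value $\widehat r_n=r_n/2$, the factor for mode $n$ is $36^2N_n$. The corresponding factor for L-DEIM in \cite{CWX} is $N_n\widehat r_n4^{\widehat r_n}/3$.

\section{Conclusion}

We have determined the worst-case value of oversampling for DEIM and Q-DEIM, and given deterministic completions that attain it. DEIM needs a number of additional indices proportional to the rank before its error constant becomes polynomial, and doubling the number of indices removes the growth in the rank. Q-DEIM needs fewer by a logarithmic factor, while the L-DEIM rule gives no worst-case improvement. These results do not describe typical data, on which all of these procedures are reported to work well. The exact value of $\rho_p$ for a fixed $p\ge1$ remains open, as does the removal of the logarithmic factor in \eqref{main}.

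\end{document}
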